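# Dykstra's Algorithm with Bregman Divergences beyond Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much non-convexity Dykstra's algorithm can tolerate. In his work on entropic Wasserstein gradient flows, Peyré showed that the algorithm minimizes a Bregman divergence plus two convex functions, under a qualification condition, and pointed out that no proof was available for non-convex functions. We prove convergence to the global minimizer for any number $M$ of non-smooth semiconvex functions. If the kernel of the divergence is $1$-strongly convex for some norm and the functions are $\rho_i$-weakly convex for that norm, the condition is $\rho_1+\dots+\rho_M<1/M$. This threshold is optimal: every choice of moduli with a larger sum admits a periodic orbit. No qualification is needed for kernels with a continuous positive definite Hessian. For an entropic JKO step on $N$ points we give an explicit rate, and we show that the threshold for non-convexity relative to the entropy is exactly $1/N$ when the previous density is uniform. Finally, a damped iteration reaches stationary points with no restriction on the size of the non-convex term.

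## 1. Introduction

### 1.1. Dykstra's Algorithm

**From gradient flows to splitting.** Peyré [19] computes Wasserstein gradient flows by implicit Euler (JKO) steps in which the transport cost is regularized by an entropy. Each step has the form

$$\min_\pi\; J(\pi):=B(\pi|\xi)+\varphi_1(\pi)+\dots+\varphi_M(\pi), \tag{1.1}$$

with $M=2$ and $B$ the Kullback–Leibler (KL) divergence. Dykstra's algorithm solves (1.1) by treating one function at a time. The main convergence result of [19, §3.2] covers a general Bregman divergence $B$ and two convex functions whose domains have a common relative interior point.

**Non-convex functions.** Many energies, such as attractive interactions, are not convex functions of the density. The algorithm is tested successfully on a non-convex energy in [19, §4.5], where it is noted that convergence is unproved, even for the Euclidean divergence. We remove convexity from the convergence theorem and find the point at which the theorem breaks down.

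### 1.2. Previous Works

**Convex functions.** In the Euclidean case, convergence without qualification is due to Boyle and Dykstra [4] for sets; see also [9]. For functions, see [2, 18]. Bregman projections onto convex sets are treated in [5, 3], and general dual block ascent in [24]. The KL case leads to the scaling algorithms of [6]. Dual rates of order $1/k$ for Sinkhorn's algorithm and for affine KL projections appear in [8, 20]. These analyses all require each function to be convex.

**Non-convex splitting.** For $M=2$ and $B(z|x)=|z-x|^2/2$, Dykstra's algorithm is the Peaceman–Rachford method with step $2$, applied to the functions $\varphi_i+|\cdot-\xi|^2/4$. Under qualification, the theory of Lions and Mercier [16] therefore covers weak convexity moduli $\rho_1,\rho_2<1/2$; see [7] for related results. This argument needs both two functions and a Hilbert norm.

The non-convex analyses of Peaceman–Rachford splitting [14, 23], of dual-free coordinate ascent [22] and of Bregman Finito/MISO [13] allow at most one non-smooth term. Weak convexity relative to a kernel is studied for other algorithms in [11]. Periodic orbits have recently been found for Bregman Douglas–Rachford splitting on matrix scaling [25], which is a different iteration on a convex problem. We know of no global convergence theorem for Dykstra's algorithm with non-smooth weakly convex functions when $M\ge3$, or for a general Bregman divergence.

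### 1.3. Contributions

Our main result, Theorem 3.1, proves convergence for $M$ functions that are semiconvex in the sense of Section 2. The theorem of [19] is the case of two functions with zero moduli. For weakly convex functions the condition becomes $\sum_i\rho_i<1/M$. Theorem 3.3 shows that no vector of moduli with a larger sum is safe, for any $M\ge2$.

Under our hypotheses the sum $J$ is convex although its terms are not. Knowing the moduli, one could convexify the terms, but this changes the algorithm. Our results concern the unmodified iteration. The counterexamples also have a convex $J$, so convexity of $J$ does not decide convergence.

Section 4 gives thresholds and a rate for the entropic JKO step. Section 5 treats non-convex total energies with a damped iteration.

### 1.4. Notations

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_j$ for the basis vectors, $\mathbf 1$ for the vector of ones and $\Sigma_N$ for the probability simplex. The indicator $\iota_C$ is $0$ on $C$ and $+\infty$ elsewhere. Products $\odot$, quotients, powers and logarithms of vectors act entry-wise, and $\operatorname{osc}u=\max u-\min u$.

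For vectors and matrices, $E(z)=\sum z_i(\log z_i-1)$, and $\mathrm{KL}$ is the Bregman divergence of $E$. We use Pinsker's inequality $\mathrm{KL}(z|x)\ge\frac12\|z-x\|_1^2$ for unit masses. Standard convex analysis is taken from [21]. The letter $C$ denotes constants independent of the iteration index.

## 2. Semiconvex Functions

### 2.1. Divergence along Chains

Let $\Gamma$ be a Legendre function on $\mathbb R^n$ with domain $\mathcal D$. Thus $\Gamma$ is lower semicontinuous (lsc), convex, essentially smooth, and strictly convex on $U=\operatorname{int}\mathcal D$. As in [3], we assume that $\Gamma^*$ is finite everywhere. For $z\in\mathcal D$ and $x\in U$, set

$$B(z|x)=\Gamma(z)-\Gamma(x)-\langle\nabla\Gamma(x),z-x\rangle .$$

This vanishes only for $z=x$. If $z\in U$, the sets $\{x\in U:B(z|x)\le C\}$ are compact. Indeed, they are the images under $\nabla\Gamma^*$ of sublevel sets of the coercive function $\Gamma^*-\langle z,\cdot\rangle$.

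Fix $M\ge2$ and an affine space $\mathcal A$ that meets $U$ and contains the domains of all the functions $\varphi_i$. One may always take $\mathcal A=\mathbb R^n$. For $x\in U\cap\mathcal A$ and $z\in\mathcal D\cap\mathcal A$, define

$$\Delta(z|x)=\inf\Big\{\sum_{j=1}^M B(y_j|y_{j-1})\;:\;y_0=x,\ y_M=z,\ y_1,\dots,y_{M-1}\in U\cap\mathcal A\Big\}.$$

Shorter chains are included, by repeating $x$. In particular $\Delta\le B$. When $\mathcal A=\mathbb R^n$, $\Delta$ is the gap between $\Gamma\oplus\Gamma^*$ and the Fitzpatrick function of order $M$ of $\nabla\Gamma$, introduced in [1].

### 2.2. Definition and Examples

Let $\beta\in[0,1)$. We call $\varphi:\mathcal D\to\mathbb R\cup\{+\infty\}$, with domain in $\mathcal A$, **$\beta$-semiconvex** if the following two conditions hold.

1. $\varphi+\beta\Gamma$ is the restriction to $\mathcal D$ of a proper lsc convex function $g$.
2. For all $x\in U$, $v\in\partial\varphi(x):=\partial g(x)-\beta\nabla\Gamma(x)$ and $z\in\mathcal D\cap\mathcal A$,

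$$\varphi(z)\ge\varphi(x)+\langle v,z-x\rangle-\beta\,\Delta(z|x). \tag{2.1}$$

Proper lsc convex functions are $0$-semiconvex. Recall that $\varphi$ is **$\rho$-weakly convex** for a norm $\|\cdot\|$ if, for $x_t=(1-t)x+tz$ and $t\in(0,1)$,

$$\varphi(x_t)\le(1-t)\varphi(x)+t\varphi(z)+\tfrac\rho2\,t(1-t)\|z-x\|^2 .$$

**Proposition 2.1.** *Suppose that $B(z|x)\ge\frac12\|z-x\|^2$ on $\mathcal A$. Let $\varphi$ be proper and lsc on $\mathcal D$, with domain in $\mathcal A$. If $\varphi$ is $\rho$-weakly convex with $0\le M\rho<1$, then it is $M\rho$-semiconvex.*

*Proof.* For $x,z\in U\cap\mathcal A$,

$$(1-t)\Gamma(x)+t\Gamma(z)-\Gamma(x_t)=(1-t)B(x|x_t)+tB(z|x_t)\ge\tfrac12t(1-t)\|z-x\|^2 .$$

The outer inequality extends to $\mathcal D\cap\mathcal A$, by continuity of $\Gamma$ along segments ending in $U\cap\mathcal A$. Hence $\varphi+M\rho\Gamma$ is convex. It is lsc on $\mathcal D$, so it agrees there with its closure.

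For $v\in\partial\varphi(x)$,

$$\langle v,z-x\rangle\le\liminf_{t\downarrow0}\frac{\varphi(x_t)-\varphi(x)}t\le\varphi(z)-\varphi(x)+\tfrac\rho2\|z-x\|^2 .$$

Finally, the triangle and Cauchy–Schwarz inequalities give $\frac12\|z-x\|^2\le M\Delta(z|x)$. ∎

It is tempting to use $B$ instead of $\Delta$ in (2.1), which is the usual relative weak convexity. Proposition 4.2 shows that the convergence theorem would then be false for every positive threshold, already for the entropy.

## 3. Dykstra's Algorithm without Convexity

### 3.1. The Iterations

Indices of the functions and of their moduli are read modulo $M$. Let $\pi_0=\xi\in U$ and $v_\ell=0$ for $\ell\le0$. For $\ell\ge1$, set

$$\begin{aligned}\pi_\ell&=\operatorname*{argmin}_{z\in\mathcal D}\;B(z|\pi_{\ell-1})-\langle v_{\ell-M},z\rangle+\varphi_\ell(z),\\ v_\ell&=v_{\ell-M}+\nabla\Gamma(\pi_{\ell-1})-\nabla\Gamma(\pi_\ell).\end{aligned}\tag{3.1}$$

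The first line is the Bregman proximal map of $\varphi_\ell$ at $\nabla\Gamma^*(\nabla\Gamma(\pi_{\ell-1})+v_{\ell-M})$. For $M=2$ these are the iterations of [19].

### 3.2. Convergence Proof

**Theorem 3.1.** *Let $\varphi_i$ be $\beta_i$-semiconvex for $i=1,\dots,M$, with*

$$\theta:=1-\sum_{i=1}^M\beta_i>0 .$$

*Suppose that $J$ is finite at some point of $U$, and that at least one of the following holds:*

- **(Q)** *$U\cap\bigcap_i\operatorname{ri}\operatorname{dom}\varphi_i\neq\emptyset$;*
- **(S)** *$\Gamma$ is $C^2$ on $U$, with positive definite Hessian.*

*Then the iterates (3.1) are uniquely defined and converge to the unique global minimizer $\pi^\star$ of $J$. If both (Q) and (S) hold, then $B(\pi^\star|\pi_\ell)=O(1/\ell)$.*

For convex functions, the number $L_\ell$ below is the dual value, and it increases. Without convexity it need be neither increasing nor a lower bound for $J$. We subtract one correction that restores both properties.

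*Proof.* **Step 0: the iterates exist.** Step $\ell$ minimizes $g_\ell+(1-\beta_\ell)\Gamma$ plus an affine function. This is lsc, convex and coercive, so a minimizer exists. The domain of $g_\ell$ meets $U$, so the sum rule applies and $\partial\Gamma$ is non-empty at every minimizer. Hence the minimizer lies in $U$, and it is unique by strict convexity.

The optimality condition is $v_\ell\in\partial\varphi_\ell(\pi_\ell)$. With $I_\ell=\{\ell-M+1,\dots,\ell\}$, induction gives

$$\nabla\Gamma(\pi_\ell)+\sum_{k\in I_\ell}v_k=\nabla\Gamma(\xi). \tag{3.2}$$

**Step 1: an increasing lower bound.** Let $\ell\ge M$, and put

$$T_k(z)=\varphi_k(\pi_k)+\langle v_k,z-\pi_k\rangle,\qquad d_k=B(\pi_k|\pi_{k-1}),\qquad S_{k,\ell}=\sum_{j=k+1}^{\ell}d_j .$$

For $k\in I_\ell$, the chain $\pi_k,\dots,\pi_\ell,z$ has at most $M$ steps. So (2.1) gives

$$\varphi_k(z)\ge T_k(z)-\beta_k\big(S_{k,\ell}+B(z|\pi_\ell)\big)\qquad(z\in\mathcal D,\ k\in I_\ell). \tag{3.3}$$

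By (3.2), there is a number $L_\ell$ such that

$$B(z|\xi)+\sum_{k\in I_\ell}T_k(z)=L_\ell+B(z|\pi_\ell)\qquad(z\in\mathcal D). \tag{3.4}$$

Define

$$V_\ell=L_\ell-\sum_{k\in I_\ell}\beta_kS_{k,\ell}.$$

Summing (3.3) over $k$ yields

$$J(z)\ge V_\ell+\theta B(z|\pi_\ell)\qquad(z\in\mathcal D). \tag{3.5}$$

Now let $k=\ell+1-M$, so that $\varphi_k=\varphi_{\ell+1}$. Evaluate (3.4) at $z=\pi_{\ell+1}$ for both $\ell$ and $\ell+1$, and use (3.3):

$$L_{\ell+1}-L_\ell=d_{\ell+1}+\varphi_k(\pi_{\ell+1})-T_k(\pi_{\ell+1})\ge(1-\beta_k)d_{\ell+1}-\beta_kS_{k,\ell}.$$

The correction changes by

$$\sum_{j\in I_{\ell+1}}\beta_jS_{j,\ell+1}-\sum_{j\in I_\ell}\beta_jS_{j,\ell}=(1-\theta-\beta_k)d_{\ell+1}-\beta_kS_{k,\ell}.$$

Subtracting, we obtain

$$V_{\ell+1}\ge V_\ell+\theta d_{\ell+1}. \tag{3.6}$$

**Step 2: compactness and the remainder.** Apply (3.5) at a point of $U$ where $J$ is finite. Together with (3.6), this shows that $V_\ell$ has a finite limit $V_\infty$, that $\sum d_\ell<\infty$, and that the iterates stay in a compact convex subset of $U$. Consequently

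$$\delta_\ell:=\max_{k\in I_\ell}|\pi_\ell-\pi_k|\to0,\qquad L_\ell-V_\ell\to0 .$$

Taking $z=\pi_\ell$ in (3.4) gives

$$L_\ell=B(\pi_\ell|\xi)+\sum_{k\in I_\ell}\varphi_k(\pi_k)+r_\ell,\qquad r_\ell=\sum_{k\in I_\ell}\langle v_k,\pi_\ell-\pi_k\rangle . \tag{3.7}$$

We claim that $\liminf|r_\ell|=0$.

Under (S) we use the argument of Boyle and Dykstra [4]. On our compact set, $B$ is comparable to the squared distance and $\nabla\Gamma$ is Lipschitz. Thus $\sum\delta_\ell^2<\infty$, and

$$|v_\ell|\le C\sum_{j\le\ell}|\pi_j-\pi_{j-1}|\le C\sqrt\ell .$$

The claim follows, since $\liminf\sqrt\ell\,\delta_\ell=0$.

Under (Q), let $z$ belong to the intersection in (Q). Let $\Pi_i$ be the orthogonal projector onto the direction space of $\operatorname{dom}\varphi_i$. The function $\varphi_i$ is bounded on a relative neighbourhood of $z$. So (3.3) gives $T_k(z+y)\le C$ for all $y$ in a fixed small ball of the range of $\Pi_k$. By (3.4), $\sum_{k\in I_\ell}T_k(z)$ is bounded below, hence so is each $T_k(z)$. It follows that $\Pi_kv_k$ is bounded. By (3.2), $\sum_{k\in I_\ell}v_k$ is bounded too.

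The tuples $(v_k)_{k\in I_\ell}$ therefore have bounded images under the linear map

$$(w_1,\dots,w_M)\mapsto\Big(\Pi_1w_1,\dots,\Pi_Mw_M,\sum_iw_i\Big).$$

The remainder $r_\ell=\langle\sum_kv_k,\pi_\ell-z\rangle-\sum_k\langle\Pi_kv_k,\pi_k-z\rangle$ depends on the tuple only through its image. Choosing bounded preimages, we get

$$|r_\ell|\le C\delta_\ell . \tag{3.8}$$

**Step 3: the limit.** Take a subsequence along which $r_\ell\to0$ and $\pi_\ell\to\bar\pi\in U$. The functions $\varphi_i$ are lsc on $U$, so (3.7) gives $V_\infty\ge J(\bar\pi)$. By (3.5), $V_\infty\le\inf J$. Hence $\bar\pi$ is a minimizer and $V_\infty=\min J$.

For any minimizer $z$, (3.5) now gives $B(z|\pi_\ell)\to0$, so every cluster point equals $z$. This proves uniqueness and convergence.

**Step 4: the rate.** Assume (Q) and (S). Up to an affine function, $J=\sum_ig_i+\theta\Gamma$. The sum rule provides $w_i\in\partial\varphi_i(\pi^\star)$ with $\sum_iw_i=\nabla\Gamma(\xi)-\nabla\Gamma(\pi^\star)$. By (2.1) and $\Delta\le B$,

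$$\varphi_k(\pi_k)\ge\varphi_k(\pi^\star)+\langle w_k,\pi_k-\pi^\star\rangle-\beta_kB(\pi_k|\pi^\star).$$

Replacing $\pi_k$ by $\pi_\ell$ on the right costs at most $C\delta_\ell$. Sum over $k\in I_\ell$, and use (3.7) and (3.8):

$$L_\ell\ge J(\pi^\star)+\theta B(\pi_\ell|\pi^\star)-C\delta_\ell .$$

Since $S_{k,\ell}\le C\delta_\ell^2$ for $k\in I_\ell$, the gap $\epsilon_\ell=J(\pi^\star)-V_\ell$ satisfies $\epsilon_\ell\le C\delta_\ell$. By (3.6),

$$\epsilon_\ell^2\le C\delta_\ell^2\le C(\epsilon_{\ell-M}-\epsilon_\ell)\qquad(\ell\ge2M).$$

As long as $\epsilon_\ell>0$, it follows that $1/\epsilon_\ell-1/\epsilon_{\ell-M}\ge1/(C+\epsilon_M)$. Thus $\epsilon_\ell=O(1/\ell)$, and (3.5) concludes the proof. ∎

Finiteness of $\Gamma^*$ serves to make the iterates exist. If they exist, the same proof works whenever $\operatorname{dom}\Gamma^*$ is open. Proposition 2.1 gives the following special case.

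**Corollary 3.2.** *Suppose that $B(z|x)\ge\frac12\|z-x\|^2$ on $\mathcal A$, for some norm. Theorem 3.1 remains true if its semiconvexity hypothesis is replaced by the following: each $\varphi_i$ is lsc on $\mathcal D$ and $\rho_i$-weakly convex for this norm, with $\rho_i\ge0$ and*

$$\rho_1+\dots+\rho_M<\frac1M .$$

### 3.3. Optimality of the Threshold

**Theorem 3.3.** *Let $M\ge2$ and let $\rho_1,\dots,\rho_M\ge0$ satisfy $\sum_j\rho_j>1/M$. There exist*

- *a norm on $\mathbb R^M$ and a $C^\infty$ kernel $\Gamma$ with $B(z|x)\ge\frac12\|z-x\|^2$,*
- *lsc $\rho_j$-weakly convex functions $\varphi_j$, and a point $\xi$,*

*such that (Q) and (S) hold and the iterates (3.1) are uniquely defined, but have period $2M$ and never visit the minimizer of $J$.*

The orbit runs along edges of a cube. It joins opposite vertices by $M$ equal steps of an $\ell^1$ geodesic, which makes the chain estimate almost an equality.

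*Proof.* **The kernel.** Scaling the moduli down, we may assume $1/M<\sum\rho_j<1$. Choose real numbers $\bar\rho_j<\rho_j$ with $\sum\bar\rho_j=1/M$. Then choose $\delta\in(0,1)$ with $\bar\rho_j/(1-\delta)<\rho_j$ for all $j$, and set $\|y\|=\sqrt{1-\delta}\,\|y\|_1$.

Put $s_j=\sum_{i\le j}(1-M^2\bar\rho_i)$, so that $s_0=s_M=0$. Let $Q$ be the symmetric tridiagonal matrix with zero diagonal and $Q_{j,j+1}=s_j$. For $K>1$ define

$$H_j=Q+K\,\mathrm{Id}-(K-1)\mathbf e_j\mathbf e_j^T,\qquad\Gamma_0(y)=\max_{1\le j\le M}\tfrac12\langle H_jy,y\rangle .$$

The maximum is attained exactly at those $j$ for which $|y_j|$ is smallest.

Writing $y'=y-y_j\mathbf e_j$, we have

$$\langle H_jy,y\rangle-\|y\|^2\ge\delta y_j^2-C|y_j||y'|+(K-C)|y'|^2,$$

with $C$ independent of $K$. Fix $K$ so large that the right side is non-negative. At a point $x$ where $\Gamma_0$ is differentiable, comparison with an active quadratic then gives

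$$\Gamma_0(z)\ge\Gamma_0(x)+\langle\nabla\Gamma_0(x),z-x\rangle+\tfrac12\|z-x\|^2 .$$

Let $\Gamma$ be the convolution of $\Gamma_0$ with an even smooth probability density of small support. Averaging the last inequality shows that $B(z|x)\ge\frac12\|z-x\|^2$. In particular $\Gamma$ is an admissible kernel and (S) holds.

**The orbit.** Let $P_0=\mathbf 1$ and $P_j=P_{j-1}-2\mathbf e_j$, so that $P_M=-P_0$. For a small $\eta>0$ and $1\le j\le M$, let $x_{j-1}$ be $P_{j-1}$ with its $j$-th coordinate multiplied by $1-\eta$. Extend by $x_{j+M}=-x_j$ and $H_{j+M}=H_j$.

Only $H_j$ is active near $x_{j-1}$. Once $\eta$ is fixed, we take the support of the density small enough that $\nabla\Gamma(x_{j-1})=H_jx_{j-1}$ for all $j$. Set

$$k_j=\langle\nabla\Gamma(x_j)-\nabla\Gamma(x_{j-1}),x_j\rangle\qquad(1\le j\le M).$$

The value $\langle H_iP_j,P_j\rangle$ does not depend on $i$. Hence, as $\eta\to0$,

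$$k_j\to\langle H_j(P_j-P_{j-1}),P_j\rangle=2(1+s_{j-1}-s_j)=2M^2\bar\rho_j .$$

**The functions.** Let $\varphi_j=+\infty$ outside the line $\mathbb Rx_j$, and

$$\varphi_j(tx_j)=-\tfrac{k_j}4(1+t)^2 .$$

Since $k_j/(2\|x_j\|^2)\to\bar\rho_j/(1-\delta)<\rho_j$, this function is $\rho_j$-weakly convex for small $\eta$. The lines intersect in $\{0\}$. So (Q) holds, and $0$ is the minimizer of $J$. Since $\rho_j<1$, each step of (3.1) minimizes a strongly convex function on a line.

Take $\xi=x_0$. We check by induction that $\pi_\ell=x_\ell$ satisfies the optimality condition of step $\ell$.

For $\ell=j\le M$, this choice gives $v_j=\nabla\Gamma(x_{j-1})-\nabla\Gamma(x_j)$. So $\langle v_j,x_j\rangle=-k_j$, which is the derivative of $t\mapsto\varphi_j(tx_j)$ at $t=1$.

For $\ell=j+M$, it gives $v_{j+M}=0$, because $\nabla\Gamma$ is odd. This matches the derivative at $t=-1$.

After $2M$ steps the algorithm is back in its initial state. ∎

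The strict inequality in Corollary 3.2 cannot be relaxed in general either. On $\mathbb R$, take $\Gamma(x)=x^2/2$, $\xi=0$, $\varphi_1=\iota_{\{1\}}$ and $\varphi_2(x)=-x^2/4$. Then $\rho_1+\rho_2=1/2$, and the iterates are $1,2,1,0,1,2,\dots$

## 4. Entropic JKO Steps with Non-convex Energies

### 4.1. Scaling Iterations

Let $q\in\Sigma_N$ be positive, let $c\in\mathbb R^{N\times N}$ be a cost, and let $\gamma,\tau>0$. Put $\xi=e^{-c/\gamma}$ and $\sigma=\tau/\gamma$. The entropic JKO step from $q$ minimizes

$$F(p)=\gamma^{-1}W_\gamma(p,q)+\sigma f(p),\qquad W_\gamma(p,q)=\min_{\pi\ge0,\ \pi\mathbf 1=p,\ \pi^T\mathbf 1=q}\langle c,\pi\rangle+\gamma E(\pi).$$

We take $f=+\infty$ outside $\Sigma_N$, so that its proximal map

$$\operatorname{Prox}_{\sigma f}(s)=\operatorname*{argmin}_p\;\mathrm{KL}(p|s)+\sigma f(p)$$

includes the mass constraint. This map is unchanged when $s$ is multiplied by a positive scalar.

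The step is problem (1.1) with $\Gamma=E$, $\varphi_1=\iota_{\{\pi^T\mathbf 1=q\}}$ and $\varphi_2(\pi)=\sigma f(\pi\mathbf 1)$. By (3.2), step $\ell$ of the algorithm minimizes $\mathrm{KL}(\cdot\,|\,\xi\odot e^{-v_{\ell-1}})+\varphi_\ell$. By the chain rule for KL, the minimizer is a column or row scaling, whether or not $f$ is convex. As in [19, 6], the algorithm becomes

$$a_0=\mathbf 1,\qquad b_k=\frac q{\xi^Ta_{k-1}},\qquad p_k=\operatorname{Prox}_{\sigma f}(\xi b_k),\qquad a_k=\frac{p_k}{\xi b_k}, \tag{4.1}$$

with

$$\pi_{2k-1}=\operatorname{diag}(a_{k-1})\,\xi\operatorname{diag}(b_k),\qquad\pi_{2k}=\operatorname{diag}(a_k)\,\xi\operatorname{diag}(b_k),\qquad v_{2k-1}=-\mathbf 1(\log b_k)^T .$$

Let $R>0$ satisfy $\xi_{ij}\xi_{i'j'}\le e^R\xi_{ij'}\xi_{i'j}$ for all indices. For a non-constant cost one may take $R=2\operatorname{osc}(c)/\gamma$. Summing these inequalities against two non-negative non-zero vectors $a,a'$ gives

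$$\operatorname{osc}\log\frac{\xi^Ta}{\xi^Ta'}\le R . \tag{4.2}$$

Finally, define

$$\rho_*=\max\Big\{\min_jq_j,\ \frac{\log(1+R)}{R+\log(1+R)}\Big\}. \tag{4.3}$$

### 4.2. Convergence with an Explicit Rate

**Theorem 4.1.** *Suppose that $\sigma f=g+h-\mu E$ on $\Sigma_N$, where $\mu\ge0$ and*

- *$g$ is lsc, convex, and finite at some positive vector of $\Sigma_N$;*
- *$h$ is $C^1$ and, for some $\lambda\ge0$, satisfies $h(p')\ge h(p)+\langle\nabla h(p),p'-p\rangle-\frac\lambda2\|p'-p\|_1^2$ on $\Sigma_N$.*

*If $\theta:=1-2\lambda-\mu/\rho_*>0$, then $F$ has a unique minimizer $p^\star$, and the iterates (4.1) satisfy*

$$\mathrm{KL}(p^\star|p_k)\le\frac{R^2}{2\theta^2k}\qquad(k\ge1).$$

*Proof.* Put $\beta_1=0$ and $\beta_2=1-\theta\ge\lambda+\mu$. Steps 0–3 of Theorem 3.1 use only condition 1 of semiconvexity and inequality (3.3). We check these for $\varphi_2$.

On couplings of unit mass, $h(\pi\mathbf 1)+\lambda E(\pi)$ is convex by Pinsker's inequality. The function $E(\pi)-E(\pi\mathbf 1)$ is convex, since it is minus a conditional entropy. Both are continuous, so condition 1 holds.

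Let $x=\pi_{2k}$, and let $z$ be a coupling of unit mass. The subgradient inequality for $g$ and the contraction of $\ell^1$ and KL under marginalization give

$$\varphi_2(z)\ge T_{2k}(z)-\tfrac\lambda2\|z-x\|_1^2-\mu\,\mathrm{KL}(z|x). \tag{4.4}$$

With Pinsker's inequality this gives (3.3) for $\ell=2k$.

Next let $m_k=x^T\mathbf 1$ and $y=\pi_{2k+1}=x\operatorname{diag}(q/m_k)$. Since $q/m_k=b_{k+1}/b_k$, inequality (4.2) allows us to apply Proposition A.1. Together with Pinsker's inequality, it gives

$$\rho_*\mathrm{KL}(z|x)\le\mathrm{KL}(z|y)+\mathrm{KL}(y|x),\qquad\tfrac14\|z-x\|_1^2\le\mathrm{KL}(z|y)+\mathrm{KL}(y|x).$$

Inserting these in (4.4) gives (3.3) for $\ell=2k+1$.

Condition (S) holds, and $J$ is finite at $pq^T$ for some positive $p$. So $\pi_\ell$ converges to the unique minimizer $\pi^\star$ of $J$, and $V_\ell\to\min J$. Thus $p^\star=\pi^\star\mathbf 1$ is the unique minimizer of $F$.

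For the rate, we apply to $V_\ell$ the argument used for the dual value in [8, 20]. Here $V_{2k}=L_{2k}$. By (3.3) and (3.4),

$$V_{2k}=\min_z\;\mathrm{KL}(z|\xi)+\varphi_2(z)-\langle\log b_k,z^T\mathbf 1-q\rangle,$$

and the minimum is attained at $\pi_{2k}$. Testing the formula for an index $k'$ at $\pi_{2k}$ gives

$$V_{2k'}-V_{2k}\le\langle\log(b_k/b_{k'}),m_k-q\rangle\le\tfrac R2\|m_k-q\|_1 .$$

Let $k'\to\infty$, and set $\epsilon_k=\min J-V_{2k}\ge0$. By (3.6) and Pinsker's inequality,

$$\epsilon_k-\epsilon_{k+1}\ge\theta d_{2k+1}=\theta\,\mathrm{KL}(q|m_k)\ge\frac{2\theta}{R^2}\epsilon_k^2 .$$

Hence $\epsilon_1\le R^2/(2\theta)$, and $1/\epsilon_{k+1}\ge1/\epsilon_k+2\theta/R^2$ while the gaps are positive. So $\epsilon_k\le R^2/(2\theta k)$. Finally, $\theta\,\mathrm{KL}(p^\star|p_k)\le\theta\,\mathrm{KL}(\pi^\star|\pi_{2k})\le\epsilon_k$ by (3.5). ∎

For example, one may add an interaction $\frac12\langle Ap,p\rangle$ to any convex energy as above, including a congestion constraint. Then $\lambda=\sigma\operatorname{osc}(A)/2$ is admissible, and the condition is $\tau\operatorname{osc}(A)<\gamma$, for every $N$.

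### 4.3. Cycles for the KL Divergence

The next proposition shows that both terms of (4.3) reflect actual obstructions.

**Proposition 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge2$, $q=\mathbf 1/N$, $\mu\in(0,1)$ and $\alpha>0$, with*

$$(\mu-1/N)\,\alpha\ge2+\log(1+\alpha).$$

*Suppose that $\xi$ has unit diagonal and off-diagonal entries at most*

$$\nu=\frac{c_0\,e^{-\alpha}}{N^2\alpha^2(N+\alpha)} .$$

*Then there is a convex piecewise affine function $g$ such that, for $\sigma f=g-\mu E$ on $\Sigma_N$, the sequence $(p_k)$ of (4.1) has exact period $N$.*

*Proof.* Indices are taken modulo $N$. Note that $\alpha\ge2$. Put $H=\log(1+\alpha)$ and $\omega=(\alpha-H)/N>0$. Define

$$u_k=H\mathbf e_k-\alpha\mathbf e_{k+1},\qquad m_k=e^{u_k}/Z\in\Sigma_N,\qquad w_1=0,\qquad w_{k+1}=w_k-u_k-\omega\mathbf 1 .$$

The normalizing constant satisfies $Z\le N+\alpha$. The sequence $(w_k)$ is $N$-periodic, and $\operatorname{osc}w_k\le\alpha+H$.

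**A family of strict inequalities.** Let $\zeta_j=(w_j)_j$ and $G_k=w_k-(1-\mu)u_k-\zeta$. Following one coordinate through a period gives

$$(G_k)_j=-(1-\mu)H-D(k-j),$$

where

$$D(0)=0,\qquad D(t)=\mu H+\omega t\quad(1\le t\le N-2),\qquad D(N-1)=\mu\alpha-\omega-(1-\mu)H .$$

For $1\le t\le N-2$ we have $D(t-1)\le D(t)$ and $\alpha/N\le D(t)\le\alpha$. By hypothesis, $2\le D(N-1)\le\alpha$.

Since $Zm_k=\mathbf 1+\alpha\mathbf e_k-(1-e^{-\alpha})\mathbf e_{k+1}$, we get for $1\le t\le N-1$

$$Z\langle G_k,m_k-m_{k-t}\rangle=\alpha D(t)-(1-e^{-\alpha})\big(D(t-1)-D(N-1)\big)\ge\alpha D(t)-D(t-1).$$

The last expression is at least $(\alpha-1)\alpha/N$ if $t\le N-2$, and at least $\alpha$ if $t=N-1$. Therefore

$$\langle G_k,m_k-m_{k'}\rangle\ge\frac1{N(N+\alpha)}\qquad(k\ne k'). \tag{4.5}$$

**The orbit.** Let $\eta=N\nu e^{\alpha+H}$, so that $\eta\alpha\le2c_0/(N(N+\alpha))$. Below, $O(\cdot)$ is entry-wise, with absolute constants. In the $\ell^\infty$ operator norm, $\xi$, $\xi^T$ and $(\xi^T)^{-1}$ are all within $O(N\nu)$ of the identity. Define

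$$\hat b_k=\frac q{\xi^T\mathbf 1}\odot e^{w_k},\qquad\hat a_k=(\xi^T)^{-1}\frac q{\hat b_{k+1}} .$$

Let $\hat p_k$ be $\hat a_k\odot\xi\hat b_k$, normalized to unit mass. For small $c_0$, the bound on $\operatorname{osc}w_k$ shows that $\hat a_k>0$ and

$$\log\hat a_k=-w_{k+1}+O(\eta),\qquad\log\hat p_k=\log m_k+O(\eta).$$

Hence, up to a multiple of $\mathbf 1$,

$$-\log\hat a_k+\mu\log\hat p_k=\zeta+\hat G_k,\qquad\text{with }\hat G_k=G_k+O(\eta). \tag{4.6}$$

Since $\operatorname{osc}G_k\le\alpha$, replacing $(G,m)$ by $(\hat G,\hat p)$ changes the left side of (4.5) by $O(\eta\alpha)$. For small $c_0$ we thus have $\langle\hat G_k,\hat p_k-\hat p_{k'}\rangle>0$ whenever $k\neq k'$. In particular the $N$ points $\hat p_k$ are distinct.

**The energy.** Set

$$g(p)=\langle\zeta,p\rangle+\max_k\langle\hat G_k,p-\hat p_k\rangle .$$

Only the $k$-th piece is active at $\hat p_k$. So (4.6) is the optimality condition at $\hat p_k$ for the strictly convex function $\mathrm{KL}(\cdot|\xi\hat b_k)+g-\mu E$ on $\Sigma_N$.

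If $b_k$ is proportional to $\hat b_k$, it follows that $p_k=\hat p_k$. Then $a_k$ is proportional to $\hat a_k$, and $b_{k+1}$ to $\hat b_{k+1}$. Since $b_1=\hat b_1$, induction concludes the proof. ∎

**The threshold $1/N$ is exact.** Let $q$ be uniform, and let $c$ be any cost that vanishes on the diagonal and is positive elsewhere. If $\mu<1/N$, Theorem 4.1 gives convergence for $\sigma f=g-\mu E$, for every $\gamma$ and every $g$ as in that theorem. If $1/N<\mu<1$, Proposition 4.2 gives a cycle for every small enough $\gamma$.

**The dimension-free threshold has order $(\log R)/R$.** Let $c_{ij}=1$ for $i\ne j$ and $c_{ii}=0$, with $R=2/\gamma$ large. Take $N=\lceil R\rceil$ and $\alpha=R/2-6\log R$. The off-diagonal entries of $\xi$ equal $e^{-\alpha}R^{-6}\le\nu$. We obtain a cycle with $\mu=(2+o(1))(\log R)/R$. The second term of (4.3) is therefore optimal within a factor $2+o(1)$.

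## 5. Arbitrary Non-convex Functionals

Beyond these thresholds the algorithm must be modified. It is enough to insert a geometric mean with the previous density. Let $f$ be proper and lsc on $\Sigma_N$. Starting from $p_0\in\operatorname{dom}f$ and $b_0>0$, iterate

$$b_{k+1}=\frac q{\xi^T(p_k/\xi b_k)},\qquad p_{k+1}\in\operatorname{Prox}_{\frac\sigma{1+\Lambda}f}\Big((\xi b_{k+1})^{\frac1{1+\Lambda}}\odot p_k^{\frac\Lambda{1+\Lambda}}\Big). \tag{5.1}$$

Equivalently, $p_{k+1}$ minimizes $\mathrm{KL}(p|\xi b_{k+1})+\sigma f(p)+\Lambda\mathrm{KL}(p|p_k)$ over $\Sigma_N$. A minimizer exists by compactness. For $\Lambda=0$ this is the update (4.1).

The proof below is a two-time-scale tracking argument, of the kind used for minimax problems in [15].

**Proposition 5.1.** *Let $\kappa=\tanh(R/4)$ and $\Lambda>\Lambda_0:=e^R/(1-\kappa)^2$. Then $\sum_k\mathrm{KL}(p_{k+1}|p_k)<\infty$, and every cluster point $\bar p$ satisfies*

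$$F(\bar p)\le F(p)+\Lambda\,\mathrm{KL}(p|\bar p)\qquad(p\in\Sigma_N). \tag{5.2}$$

*Suppose in addition that $p_0>0$ and $\sigma f=g+h$ on $\Sigma_N$, with $g$ lsc convex and $h$ any $C^1$ function. Then every cluster point is positive and stationary: $0$ is a Fréchet subgradient of $F$ there.*

*Proof.* We use Birkhoff's theorem [10, 12, 17]: the map $b\mapsto\xi b$ contracts Hilbert's metric $d_H(b,b')=\operatorname{osc}\log(b/b')$ by the factor $\kappa$. This metric is complete on positive rays, and non-negative matrices without zero rows do not expand it.

So $\Phi_p(b)=q/\xi^T(p/\xi b)$ is a $\kappa$-contraction, with a fixed ray $b(p)$. For fixed $j$, the numbers $\xi_{ij}/(\xi b)_i$ lie within a factor $e^R$ of each other. It follows that $d_H(\Phi_p(b),\Phi_{p'}(b))\le e^R\|p-p'\|_1$, and so

$$d_H(b(p),b(p'))\le(1-\kappa)\Lambda_0\|p-p'\|_1 .$$

With $\eta_k=d_H(b_k,b(p_k))$ and $\delta_k=\|p_k-p_{k-1}\|_1$, we obtain

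$$\eta_{k+1}\le\kappa\eta_k+(1-\kappa)\Lambda_0\delta_{k+1}. \tag{5.3}$$

Let $\mathcal S(p,b)=\langle p,\log(p/\xi b)\rangle+\langle q,\log b\rangle-1$. This is continuous, and invariant under scaling of $b$. A coupling $\pi$ of $(p,q)$ satisfies

$$\gamma^{-1}\langle c,\pi\rangle+E(\pi)=\mathcal S(p,b)+\mathrm{KL}\big(\pi\,|\operatorname{diag}(p/\xi b)\,\xi\operatorname{diag}(b)\big).$$

For $b=b(p)$, the last matrix is itself such a coupling. Hence $\gamma^{-1}W_\gamma(p,q)=\max_b\mathcal S(p,b)=\mathcal S(p,b(p))$.

Let $b^*=b(p_{k+1})$. Using the minimality of $p_{k+1}$ in the second line,

$$\begin{aligned}F(p_{k+1})-F(p_k)&\le\mathcal S(p_{k+1},b^*)-\mathcal S(p_k,b^*)+\sigma f(p_{k+1})-\sigma f(p_k)\\&\le-\Lambda\,\mathrm{KL}(p_{k+1}|p_k)+\Big\langle p_{k+1}-p_k,\log\frac{\xi b_{k+1}}{\xi b^*}\Big\rangle\\&\le-\Lambda\,\mathrm{KL}(p_{k+1}|p_k)+\tfrac12\eta_{k+1}\delta_{k+1}.\end{aligned}$$

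Set $X_n^2=2\sum_{k=1}^n\mathrm{KL}(p_k|p_{k-1})\ge\sum_{k=1}^n\delta_k^2$. By (5.3) and Minkowski's inequality, $(\sum_{k=1}^n\eta_k^2)^{1/2}\le C+\Lambda_0X_n$. Since $F$ is bounded below, summation gives

$$\Lambda X_n^2\le C+CX_n+\Lambda_0X_n^2 .$$

Thus $X_n$ is bounded, and $\delta_k,\eta_k\to0$.

Suppose that $p_k\to\bar p$ along a subsequence. Then $p_{k+1}\to\bar p$, and $b_{k+1}\to b(\bar p)$ as rays. If $\mathrm{KL}(p|\bar p)<\infty$, the minimality of $p_{k+1}$ passes to the limit by lower semicontinuity:

$$F(\bar p)\le\mathcal S(p,b(\bar p))+\sigma f(p)+\Lambda\,\mathrm{KL}(p|\bar p).$$

This implies (5.2).

For the last assertion, let $s_k\in\Sigma_N$ be the normalization of $\xi b_k$. Its entries are bounded away from zero. By first-order optimality, $p_{k+1}$ minimizes on $\Sigma_N$ the convex function

$$\Theta(p)=\mathrm{KL}(p|s_{k+1})+g(p)+\langle\nabla h(p_{k+1}),p\rangle+\Lambda\,\mathrm{KL}(p|p_k).$$

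If $p_k>0$, then $\Theta-(1+\Lambda)E$ is convex and finite at $p_0$. As in Step 0 of Theorem 3.1, $p_{k+1}>0$. The subgradient inequality gives

$$(1+\Lambda)\,\mathrm{KL}(p_0|p_{k+1})\le\Theta(p_0)-\Theta(p_{k+1})\le\Lambda\,\mathrm{KL}(p_0|p_k)+C .$$

So $\mathrm{KL}(p_0|p_k)\le C$ for all $k$, and $\bar p>0$. Then (5.2) yields $F(p)\ge F(\bar p)-O(|p-\bar p|^2)$. ∎

## Discussion and Conclusion

Dykstra's algorithm converges for non-smooth weakly convex functions as long as their moduli sum to less than $1/M$, and it can cycle for any larger sum. This threshold is optimal over the class of all kernels. A particular kernel may tolerate more, as the Euclidean kernel does for $M=2$. We have not classified all the cases with $\sum_i\rho_i=1/M$.

Two limitations remain for gradient flows. The damping in Proposition 5.1 is exponential in $R$, which makes it impractical for small $\gamma$. Also, the binary congestion constraint tested in [19] is not semiconvex, and (5.2) carries no information for it, because KL damping cannot enlarge a support.

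## Appendix A. A Three-Point Inequality for KL

The KL divergence satisfies no triangle inequality, even up to a constant. The following substitute holds when the middle point is a marginal projection.

**Proposition A.1.** *Let $x$ be a positive $N\times N$ matrix of unit mass, with $N\ge2$. Let $m=x^T\mathbf 1$ and $y=x\operatorname{diag}(q/m)$. If $\operatorname{osc}\log(q/m)\le R$, then every $z\ge0$ of unit mass satisfies*

$$\rho_*\,\mathrm{KL}(z|x)\le\mathrm{KL}(z|y)+\mathrm{KL}(y|x).$$

*Proof.* Write $\rho=\rho_*$ and $s=\rho/(1-\rho)$, and let $\mathbb E$ denote the average with weights $q$. Put

$$d=\mathrm{KL}(y|x)=\mathbb E\log(q/m),\qquad Y=\log(q/m)-d .$$

Then $\mathbb EY=0$, $Y\le R$ and $\mathbb Ee^{-Y}=e^d$. Also,

$$\mathrm{KL}(z|x)=\mathrm{KL}(z|y)+d+\langle z^T\mathbf 1,Y\rangle .$$

The second marginal of $y$ is $q$, so Gibbs' variational inequality gives

$$\rho\,\mathrm{KL}(z|x)-\mathrm{KL}(z|y)=\rho d+(1-\rho)\big(s\langle z^T\mathbf 1,Y\rangle-\mathrm{KL}(z|y)\big)\le\rho d+(1-\rho)\log\mathbb Ee^{sY}.$$

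It therefore suffices to prove that $\mathbb Ee^{sY}\le\mathbb Ee^{-Y}$.

Suppose first that $\rho=\min_jq_j$. The matrix $P=(\mathbf 1q^T-\rho\,\mathrm{Id})/(1-\rho)$ is stochastic, with $q^TP=q^T$ and $P(-Y)=sY$. Jensen's inequality gives the claim.

Otherwise $s=\log(1+R)/R$. The function

$$\chi(t)=\frac1{1+s}\int_{-1}^se^{ut}\,du$$

is convex, and $\chi(0)=1$. Moreover

$$\chi(R)=\frac{1+R-e^{-R}}{R+\log(1+R)}\le1,$$

because $1-e^{-R}\le\log(1+R)$. By convexity, $\chi\le1$ on $[0,R]$ and $\chi\ge1$ on $(-\infty,0]$. Hence

$$e^{st}-e^{-t}=(1+s)\,t\,\chi(t)\le(1+s)\,t\qquad(t\le R).$$

Setting $t=Y$ and averaging proves the claim. ∎
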